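\documentclass[conference,10pt,twocolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\allowdisplaybreaks

\newcommand{\bad}{\boldsymbol{!}}
\newcommand{\mcf}[1]{\mathcal{#1}}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{define}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\begin{document}

\title{Separating noise from forgery in keyless authentication against an adversary who knows the codeword}
\author{Claude}
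\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Alice and an adversary, Eve, share a finite memoryless multiple access channel to Bob, who must decode when Eve is silent and must not accept a false message when she transmits. There is no key. Eve knows Alice's entire codeword but does not see Bob's output. We show that the capacity is $\max_P \min\{I(X;Y),G(P)\}$, where the mutual information is taken with Eve silent. The function $G$ is multi-letter in general, but it depends only on the linear relations among the rows of the channel, so invertible receiver noise does not change it. For binary inputs satisfying an identifiability condition, $G$ is the mutual information of an explicit erasure channel, which makes the capacity single-letter. The same form holds for larger alphabets under a stricter condition and a factorization property. In one example Eve can flip a fraction $\alpha$ of the bits without disturbing any single-letter statistic. The capacity is nevertheless exactly $1-\alpha$, and i.i.d.\ random codes can miss it by an arbitrarily large factor.
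\end{abstract}

\section{Introduction}

Alice wants to send a message to Bob, and the two have no key. Eve can transmit at the same time as Alice, and her goal is for Bob to accept a different message. Bob may reject the transmission whenever Eve is active, but he has to decode when she is not. We study the case in which Eve knows in advance every symbol that Alice will send, and we ask at what rate Alice can then communicate.

Authentication with a key goes back to Simmons~\cite{Simmons}, and it was carried over to noisy channels by Lai et al.~\cite{Lai}. Maurer~\cite{Maurer} replaced the key by correlated observations. Jiang~\cite{Jiang} relied instead on the difference between Alice's channel and Eve's, with only one of them in use at a time.

Simultaneous transmission was studied by Graves, Yu and Spasojevic~\cite{GYS}, whose Eve knows the message and the encoder. Their random coding bound gives the rate $I(U;Y)$ for an auxiliary input $U$, provided that no nontrivial single-letter attack reproduces the statistics of silence. Otherwise it gives nothing for that $U$. They also raised the variant treated here, in which Eve knows the codeword, and observed that a stochastic encoder is then of no use. Kosut and Kliewer~\cite{KK} found the capacity when Eve knows only the code, and Sangwan et al.~\cite{Sangwan} extended this to an Eve who knows the message but not the encoder's randomness. In both cases the capacity is either zero or that of the channel without Eve. Noisy views of the codeword are treated in~\cite{Beemer,BK,Myopic}. When Eve knows the codeword exactly, the condition for positive capacity is known~\cite{Beemer}, but the capacity itself is listed as open by Bakshi et al.~\cite[Remark~8]{Causal}.

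The random coding analysis suggests that noise at Bob helps Eve, since it hides the traces of her attack. We show that noise which acts invertibly on distributions gives her no such help. For every finite channel the problem splits in two. Noise imposes the usual mutual information constraint. Eve imposes a second constraint, determined by the attacks that reproduce the output law of a codeword \emph{exactly}. The second constraint includes the Shannon capacity of graphs as a special case, and we do not give a single-letter formula for it in general. We bound it from both sides for all channels, and we evaluate it when the output laws under silence can be identified as mixtures (with a further factorization condition for nonbinary inputs).

Several of our tools are classical. A minimum of an information term and a combinatorial term appears in the work of Csisz\'ar and K\"orner on arbitrarily varying channels~\cite{CK81}. Our codes use concatenation~\cite{Forney}, random tree codes~\cite[Sec.~6.9]{Gallager} and concentration of measure~\cite{McD}. Upper bounds through an auxiliary channel are familiar from zero-error~\cite{Shannon} and mismatched~\cite{KG} decoding, and a decoy drawn from a posterior is used in~\cite{Causal}. The factorization condition is that of Csisz\'ar and Narayan~\cite{CN} for zero undetected error, which extends a result of Pinsker and Sheverdyaev~\cite{PS}.

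\section{Notation}\label{sec:notation}

All alphabets are finite, logarithms are to base two, and $h$ is the binary entropy function. Words are written in bold, and $x_i$ is the $i$-th symbol of $\bx$. Distances between words are Hamming distances. The set of words of length $k$ and type $P$ is $T^k_P$. For a channel $\Gamma$ with input distribution $P$, the mutual information is $I(P,\Gamma)$. Distributions on $\mcf{Y}$ are regarded as vectors in $\mathbb{R}^{\mcf{Y}}$, so that a product distribution is a tensor product. We use the standard estimates for types from~\cite[Ch.~2]{CK}.

\section{Channel Model}\label{sec:chan}

The channel is a discrete memoryless multiple access channel (DM-MAC) $W(y|x,v)$, where $x\in\mcf{X}$ is Alice's input and $v\in\mcf{V}$ is Eve's. The symbol $\emptyset\in\mcf{V}$ stands for silence. We call $W_\emptyset=W(\cdot|\cdot,\emptyset)$ the \emph{idle channel}, and write
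\[
w_x=W(\cdot|x,\emptyset),\qquad w_{\bx}=w_{x_1}\otimes\dots\otimes w_{x_k}.
\]
When Alice sends $x$, the output laws available to Eve form the polytope
\[
K_x=\conv\set{W(\cdot|x,v):v\in\mcf{V}},
\]
which contains $w_x$.

A message $M$, uniform on $\mcf{M}$, is mapped to $\bX\in\mcf{X}^n$ by an encoder that may be stochastic. Eve knows the code, $M$ and $\bX$, and then chooses $\bv\in\mcf{V}^n$. She does not observe the output $\bY$. Bob's decoder is a map $\varphi:\mcf{Y}^n\to\mcf{M}\cup\set{\bad}$, where $\bad$ means rejection.

\section{Theorems and Definitions}\label{sec:def}

\begin{define}
An $(n,R,\epsilon_1,\epsilon_2)$ code has $\abs{\mcf{M}}\ge 2^{nR}$ and satisfies
\begin{align*}
\Pr\set{\varphi(\bY)\ne M \mid \bv=\emptyset^n}&\le\epsilon_1,\\
\E\max_{\bv}\Pr\set{\varphi(\bY)\notin\set{M,\bad}\mid M,\bX,\bv}&\le\epsilon_2 .
\end{align*}
The capacity $C$ is the supremum of the rates $R$ for which there are such codes with $\epsilon_1,\epsilon_2\to0$ as $n\to\infty$.
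\end{define}

The next definition involves no decoder and allows no approximation.

\begin{define}\label{def:forgery}
Let $\bc\in\mcf{C}\subseteq\mcf{X}^k$. A \emph{forgery} of $\bc$ is a distribution $\mu$ on $\mcf{C}\times\mcf{V}^k$ such that
\begin{equation}\label{eq:forgery}
\sum_{\bx,\bv}\mu(\bx,\bv)\,W^k(\cdot|\bx,\bv)=w_{\bc}.
\end{equation}
Let $\omega(\bc,\mcf{C})$ be the largest value of $\mu\{\bx\ne\bc\}$ over all forgeries of $\bc$, and let $\omega(\mcf{C})=\max_{\bc}\omega(\bc,\mcf{C})$.

The \emph{forgery-free rate} $G(P)$ is the supremum of the $R$ for which, along some sequence $k\to\infty$, there are codebooks $\mcf{C}_k\subseteq T^k_{P_k}$ with $P_k\to P$, $\abs{\mcf{C}_k}\ge2^{kR}$ and $\omega(\mcf{C}_k)\to0$.
\end{define}

A diagonal argument shows that $G$ is upper semicontinuous, so the maximum below is attained.

\begin{theorem}\label{thm:sep}
For every DM-MAC,
\[
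C=\max_P\ \min\set{I(P,W_\emptyset),\,G(P)}.
\]
Every rate below $C$ is achieved by deterministic codes for which both error probabilities, maximized over the messages, decay exponentially in $n$.
\end{theorem}

In particular, $C$ is also the capacity of deterministic codes when Eve knows only the message.

Suppose that Bob's output is passed through a further channel whose rows are linearly independent. This map and its tensor powers are injective, so the solutions of~\eqref{eq:forgery} stay the same. Hence $G$ is unchanged, however strong the added noise may be, and only the term $I(P,W_\emptyset)$ is affected.

\subsection{Single-letter bounds}

\begin{define}
A \emph{cover} is a channel $\Gamma$ from $\mcf{X}$ to the subsets $t$ of $\mcf{X}$ such that $\Gamma(t|x)=0$ unless $x\in t$, and such that for every $x$
\[
w_x=\sum_{t:\Gamma(t|x)>0}\Gamma(t|x)\,q_{x,t}
\quad\text{with}\quad q_{x,t}\in\bigcap_{\tilde x\in t}K_{\tilde x}.
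\]
\end{define}

A cover splits each idle output law into parts, and labels each part by a set of inputs from which Eve could produce it.

For the lower bound, let $\lambda(x,x')\in[0,1]$ be the minimum of $\ell(w_{x'})$ over the linear functionals $\ell$ that are nonnegative on every row of $W$ and at least $1$ on $K_x$. Put
\[
J(P)=\min\ \Big\{I(X;X')+\E\log\frac1{\lambda(X,X')}\Big\},
\]
where the minimum is over the joint laws with both marginals equal to $P$.

\begin{theorem}\label{thm:bounds}
For every DM-MAC, every cover $\Gamma$ and every $P$,
\[
J(P)\le G(P)\le I(P,\Gamma).
\]
\end{theorem}

When $\mcf{X}=\set{0,1}$, a cover is an erasure channel whose erasure symbol is the set $\set{0,1}$. Let $\alpha_x$ be the largest $a\in[0,1]$ for which
\[
w_x=a\,q+(1-a)\,q',\qquad q\in K_0\cap K_1,\quad q'\in K_x,
\]
with $\alpha_x=0$ if $K_0\cap K_1$ is empty. We write $\Gamma_\alpha$ for the cover that erases $x$ with probability $\alpha_x$.

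\subsection{Single-letter capacities}

Let $\mcf{R}$ be the set of distributions that are an extreme point of at least one $K_x$. It consists of the distinct rows of $W$ that remain after the redundant rows for each input are discarded.

\begin{define}
A DM-MAC is \emph{identifiable} if each $w_x$ can be written in at most one way as a convex combination of $\mcf{R}\setminus\set{w_x}$. It is \emph{strictly identifiable} if each $w_x$ can be written in exactly one way as a convex combination of $\mcf{R}$.
\end{define}

Both properties hold if $\mcf{R}$ is linearly independent. Under strict identifiability, write $w_x=\sum_{r\in\mcf{R}}\beta_x(r)\,r$. Define a channel $\Gamma_*$ that, on input $x$, draws $r$ from $\beta_x$ and outputs the set $\set{\tilde x:r\in K_{\tilde x}}$.

\begin{theorem}\label{thm:single}
(a) If $\mcf{X}=\set{0,1}$ and the DM-MAC is identifiable, then $G(P)=I(P,\Gamma_\alpha)$, and so
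\[
C=\max_P\min\set{I(P,W_\emptyset),\,I(P,\Gamma_\alpha)}.
\]
(b) Let $\mcf{X}$ be arbitrary and let the DM-MAC be strictly identifiable. Suppose there are $a(x)>0$ and $b(t)\ge0$ such that $\Gamma_*(t|x)=a(x)b(t)$ whenever $x\in t$. Then the same conclusions hold with $\Gamma_*$ in place of $\Gamma_\alpha$.
\end{theorem}

Part (b) covers the following family. Each state $s$ in a finite set comes with a partition of $\mcf{X}$. When Eve is silent, a state $S$ is drawn independently of $X$. When she is active, she picks the state and may move $X$ anywhere within its cell. Bob sees the resulting pair of symbol and state through any channel with linearly independent rows. Here $\Gamma_*$ outputs the cell $T$ of $X$ in the partition $S$. It factorizes with $a\equiv1$, and $G(P)=H(T|S)$.

\subsection{An example}

Fix $0<\alpha<1$ and $0<\theta\le1$. Let $\mcf{X}=\set{0,1}$ and $\mcf{V}=\set{\emptyset,\mathsf{clean},\mathsf{hold},\mathsf{flip}}$. Bob receives a data bit and an alarm bit $Z$, as follows.
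\[
\begin{array}{c|cccc}
v & \emptyset & \mathsf{clean} & \mathsf{hold} & \mathsf{flip}\\ \hline
\text{data bit} & x & x & x & x\oplus1\\
\Pr\set{Z=1} & \alpha\theta & 0 & \theta & \theta
\end{array}
\]
If Eve flips a fraction $\alpha$ of the bits and cleans the others, the alarm rate is the same as under silence. The bound of~\cite{GYS} for a known codeword therefore gives no positive rate. The set $\mcf{R}$ consists of four linearly independent rows, and $\alpha_0=\alpha_1=\alpha$. Theorem~\ref{thm:single} gives
\[
C=1-\alpha\qquad\text{for every }\theta>0 .
\]
If the data bit also passes through a binary symmetric channel with crossover probability $p$, then $C=\min\set{1-h(p),1-\alpha}$.

For small $\theta$ the alarms reveal almost nothing about where Eve acted. One might expect her to be as strong as an adversary who may flip any $\alpha n$ bits unnoticed. Against that adversary a code needs minimum distance above $\alpha n$, and the Plotkin bound forces rate zero once $\alpha\ge1/2$. Here Alice and Bob do much better, but not with i.i.d.\ random codes.

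\begin{prop}\label{prop:random}
In the example with a noiseless data bit, draw all symbols of $\lceil 2^{nR}\rceil$ codewords independently from any fixed $P$, and choose any decoder as a function of the codebook. If
\[
R>\log\big(1+(1-\alpha)^2\big)+h(\alpha\theta),
\]
then the two error probabilities satisfy $\E[\epsilon_1+\epsilon_2]\ge1-o(1)$.
\end{prop}

The ratio of this threshold to $C$ tends to zero as $\theta\to0$ and then $\alpha\to1$.

The action $\mathsf{hold}$ looks useless to Eve, since it raises the alarm rate and leaves the data unchanged. Without it, however, the channel is still identifiable and $K_0\cap K_1$ is empty. The capacity then rises from $1-\alpha$ to $1$.

\subsection{Binary input and binary output}

These channels need not be identifiable. For all of them we have the following.

\begin{theorem}\label{thm:binary}
Let $\mcf{X}=\mcf{Y}=\set{0,1}$. If $K_0\cap K_1$ is empty, then $C=\max_P I(P,W_\emptyset)$. Otherwise, with $z=\sqrt{\alpha_0\alpha_1}$,
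\[
-\log\big(1-2P(0)P(1)(1-z)\big)\le G(P)\le I(P,\Gamma_\alpha).
\]
\end{theorem}

The left side is the cutoff rate of $\Gamma_\alpha$ at $P$. As an instance, let the idle channel be binary symmetric with crossover probability $p$. Let Eve set each crossover probability anywhere in $[a,b]$, where $a\le p<1/2\le b<1-p$. With $\alpha=(p-a)/(1-b-a)$ we obtain
\begin{align*}
C&\ge\min\set{1-h(p),\,1-\log(1+\alpha)},\\
C&\le\min\set{1-h(p),\,1-\alpha}.
\end{align*}
These bounds differ by less than $0.087$ bits.

\section{Achievability}\label{sec:achiev}

Fix $P$ and $0<R<\min\set{I(P,W_\emptyset),G(P)}$. By Definition~\ref{def:forgery} and the continuity of mutual information, we may move $P$ slightly and assume that there is a codebook $\mcf{C}\subseteq T^k_P$, with $\omega=\omega(\mcf{C})$, such that
\begin{equation}\label{eq:oneshot}
R<I(P,W_\emptyset),\qquad kR<(1-\omega)\log\abs{\mcf{C}}-1.
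\end{equation}
We show that~\eqref{eq:oneshot} implies $C\ge R$. The length $k$ stays fixed, and $\mcf{C}$ need not be decodable over the idle channel.

\subsection{Construction}

We first turn the absence of exact forgeries into tests that Bob can run.

\begin{lemma}\label{lem:tests}
There is $\kappa>0$ with the following property. For every multiple $N$ of $k$ there are a codebook $\mcf{B}\subseteq T^N_P$ of size $\lceil2^{NR}\rceil$ and sets $A_{\bb}\subseteq\mcf{Y}^N$, $\bb\in\mcf{B}$, such that
\[
w_{\bb}(A_{\bb})\ge1-e^{-\kappa N},\qquad W^N(A_{\bb}|\bx,\bv)\le e^{-\kappa N}
\]
for all $\bx\in\mcf{B}\setminus\set{\bb}$ and all $\bv\in\mcf{V}^N$.
\end{lemma}

\begin{IEEEproof}
The number $\omega(\bc,\mcf{C})$ is the value of a linear program in $\mu\ge0$ with the constraints~\eqref{eq:forgery}. These constraints already force total mass one, and the point mass at $(\bc,\emptyset^k)$ satisfies them. By duality there is $g_{\bc}:\mcf{Y}^k\to\mathbb{R}$ with
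\begin{align}
\textstyle\sum_{\by}w_{\bc}(\by)g_{\bc}(\by)&\le\omega,\label{eq:dual1}\\
\textstyle\sum_{\by}W^k(\by|\bx,\bv)g_{\bc}(\by)&\ge\mathbf{1}\{\bx\ne\bc\}\label{eq:dual2}
\end{align}
for all $\bx\in\mcf{C}$ and all $\bv$. Let the values of all the $g_{\bc}$ lie in an interval of length $B>0$. This constant may be very large, but it does not depend on $N$.

Choose $\zeta>0$ with $kR<(1-\omega-2\zeta)\log\abs{\mcf{C}}-1$, and let $s=N/k$. Regard $\mcf{C}$ as an alphabet. A ball of radius $(\omega+2\zeta)s$ in $\mcf{C}^s$ has at most $2^s\abs{\mcf{C}}^{(\omega+2\zeta)s}$ elements. A greedy choice therefore gives $\mcf{B}\subseteq\mcf{C}^s$ of the required size, any two members of which differ in more than $(\omega+2\zeta)s$ of their $s$ segments. For $\bb=(\bc_1,\dots,\bc_s)$ put
\[
A_{\bb}=\Big\{(\by_1,\dots,\by_s):\sum_{j=1}^s g_{\bc_j}(\by_j)\le(\omega+\zeta)s\Big\}.
\]
For fixed inputs the terms of the sum are independent. By~\eqref{eq:dual1}, its mean is at most $\omega s$ under $(\bb,\emptyset^N)$. By~\eqref{eq:dual2}, its mean is at least $(\omega+2\zeta)s$ under any $(\bx,\bv)$ with $\bx\in\mcf{B}\setminus\set{\bb}$. Hoeffding's inequality gives both claims with $\kappa=2\zeta^2/(kB^2)$.
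\end{IEEEproof}

We next make the code decodable. Fix an integer $L$, and let $n=(L+1)N$. A message is a tuple $m=(m_1,\dots,m_L)\in\mcf{B}^L$. We append to every message the same fixed word $m_{L+1}\in\mcf{B}$. For every prefix $u\in\mcf{B}^j$, $0\le j\le L$, draw an independent uniform permutation $\pi_u$ of the $N$ coordinates. The codeword of $m$ consists of the blocks
\[
\bx_j(m)=\pi_{m_1\dots m_{j-1}}(m_j),\qquad j=1,\dots,L+1.
\]

Split the output into blocks $\by_1,\dots,\by_{L+1}$. Say that $\by$ is \emph{$\delta$-typical for $m$} if, for every $j$, each entry of the joint type of $(\bx_j(m),\by_j)$ is within $\delta$ of $P(x)w_x(y)$. Let $D_m$ be the set of $\by$ such that
\begin{enumerate}
\item $\by_j\in\pi_{m_1\dots m_{j-1}}(A_{m_j})$ for $j=1,\dots,L$;
\item $\by$ is $\delta$-typical for $m$;
\item $\by$ is not $2\delta$-typical for any other message.
\end{enumerate}
These sets are disjoint. Bob outputs $m$ on $D_m$, and $\bad$ outside their union.

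\subsection{Reliability under no attack}

Let $m$ be sent while Eve is silent. Conditions 1 and 2 fail with exponentially small probability, by Lemma~\ref{lem:tests} and Hoeffding's inequality.

For condition 3, fix $R'$ with $R<R'<I(P,W_\emptyset)$. Choose $\delta>0$ so small that the following holds for large $N$: for every fixed output block, a uniform element of $T^N_P$ has joint type with it within $2\delta$ of $P(x)w_x(y)$ with probability at most $2^{-NR'}$.

Consider a message $m'$ that first differs from $m$ in position $j$. There are at most $\abs{\mcf{B}}^{L-j+1}$ such messages. Blocks $j+1,\dots,L+1$ of its codeword use distinct permutations, none of which is used by $m$. These $L-j+1$ blocks are therefore uniform on $T^N_P$, independent of each other, and independent of $\bY$. Averaged over the permutations, condition 3 fails with probability at most
\[
\sum_{j=1}^L\big(\abs{\mcf{B}}\,2^{-NR'}\big)^{L-j+1},
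\]
which is exponentially small. Fix permutations for which the average error probability is exponentially small. Then discard the worse half of the messages, and let Bob output $\bad$ on their sets $D_m$. The maximal error probability is now exponentially small.

\subsection{Detection}

Fix the message $m$ and Eve's sequence $\bv$. The law $Q$ of $\bY$ is then a product distribution on $\mcf{Y}^n$. Suppose that $m'$ first differs from $m$ in position $j$. In block $j$ the two messages use the same permutation and different words of $\mcf{B}$. Since the channel commutes with permutations, condition 1 and Lemma~\ref{lem:tests} give
\begin{equation}\label{eq:pair}
Q(D_{m'})\le e^{-\kappa N}\qquad\text{for all }m'\ne m.
\end{equation}

The exponent $\kappa$ may be far too small for a union bound over $m'$. We use instead the distance between the decoding sets. Let $\by\in D_{m'}$ and $\tilde\by\in D_{m''}$ with $m'\ne m''$. Then $\by$ is $\delta$-typical for $m'$, while $\tilde\by$ is not $2\delta$-typical for $m'$. Hence the two words differ in more than $\delta N$ positions.

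Any two sets $E_1,E_2\subseteq\mcf{Y}^n$ at distance at least $d$ satisfy
\begin{equation}\label{eq:conc}
Q(E_1)Q(E_2)\le e^{-d^2/n}.
\end{equation}
Indeed, let $u$ be the expected distance from $\bY$ to $E_1$. The bounded differences inequality~\cite{McD} gives $Q(E_1)\le e^{-2u^2/n}$ and $Q(E_2)\le e^{-2(d-u)_+^2/n}$, and $2u^2+2(d-u)_+^2\ge d^2$.

Put
\[
\rho=\max\set{e^{-\kappa N},\,e^{-\delta^2N/(2L+2)}},
\]
and suppose that $\sum_{m'\ne m}Q(D_{m'})>3\rho$. Collect these sets one at a time until their total probability first exceeds $\rho$. By~\eqref{eq:pair} this total is at most $2\rho$, so the remaining sets also have total probability above $\rho$. The two unions are at distance more than $\delta N$, and the product of their probabilities exceeds $\rho^2\ge e^{-(\delta N)^2/n}$. This contradicts~\eqref{eq:conc}.

Bob therefore accepts a false message with probability at most $3\rho$, for every $m$ and $\bv$. As $N\to\infty$ the rate tends to $RL/(L+1)$, and $L$ is arbitrary. Other block lengths are reached by padding with a bounded number of symbols that Bob ignores. This proves the direct part of Theorem~\ref{thm:sep}.

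\section{Converse}\label{sec:conv}

\subsection{The converse part of Theorem~\ref{thm:sep}}

Suppose that a set $A$ satisfies $w_{\bc}(A)\ge1-\epsilon$, and that $W^k(A|\bx,\bv)\le\epsilon$ for all $\bx\in\mcf{C}\setminus\set{\bc}$ and all $\bv$. Evaluating~\eqref{eq:forgery} on the complement of $A$ gives
\begin{equation}\label{eq:test}
\omega(\bc,\mcf{C})\le\epsilon/(1-\epsilon).
\end{equation}

Take $(n,R,\epsilon_1,\epsilon_2)$ codes with $\epsilon=2(\epsilon_1+\epsilon_2)\to0$. As in~\cite{GYS}, we remove the encoder's randomness. By Markov's inequality, at least half of the messages have a codeword for which the two conditional error probabilities sum to at most $\epsilon$. For $\epsilon<1/2$ these codewords are distinct. Keep those of the most frequent type $P_n$, and call the resulting set $\mcf{C}_n$. Its rate is at least $R-o(1)$.

Applying~\eqref{eq:test} to the decoding sets shows that $\omega(\mcf{C}_n)\to0$. Fano's inequality and the concavity of mutual information give
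\[
(1-\epsilon)\log\abs{\mcf{C}_n}\le nI(P_n,W_\emptyset)+1 .
\]
Along a subsequence $P_n$ converges to some $P$, and then $R\le\min\set{I(P,W_\emptyset),G(P)}$.

\subsection{The upper bound of Theorem~\ref{thm:bounds}}

From here on we use an equivalent description of a forgery of $\bc$. It is a finitely valued random tuple $(\bX,q_1,\dots,q_k)$, with $\bX\in\mcf{C}$ and $q_i\in K_{X_i}$, such that
\begin{equation}\label{eq:tensor}
\E[q_1\otimes\dots\otimes q_k]=w_{\bc}.
\end{equation}
To recover~\eqref{eq:forgery}, write each $q_i$ as a mixture of the rows $W(\cdot|X_i,v)$ and draw the symbols $v_i$ conditionally independently. In the same way we may replace each $q_i$ by an extreme point of $K_{X_i}$. Summing over the other output symbols shows that~\eqref{eq:tensor} also holds on every subset of the positions.

Let $\Gamma$ be a cover, and let $\mcf{C}\subseteq T^k_{P_k}$. Take $\bX'$ uniform on $\mcf{C}$, and let $\bT$ be its output through $\Gamma$. Let $\bX$ be a fresh sample from the conditional law of $\bX'$ given $\bT$. Then $X_i\in T_i$, so $q_i=q_{X_i',T_i}$ belongs to $K_{X_i}$. Given $\bX'=\bc$, the $q_i$ are independent with means $w_{c_i}$, and so we have a forgery of $\bc$. It follows that $\Pr\set{\bX\ne\bX'}\le\omega(\mcf{C})$. Since $\bX$ is an estimate of $\bX'$ made from $\bT$, Fano's inequality gives
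\[
(1-\omega(\mcf{C}))\log\abs{\mcf{C}}\le kI(P_k,\Gamma)+1 .
\]
Hence $G(P)\le I(P,\Gamma)$.

\subsection{Proof of Proposition~\ref{prop:random}}

We use the soft covering lemma~\cite{Cuff} in the following form. Let $(A,B)$ be a pair of random variables. Draw $2^{nR+o(n)}$ words with i.i.d.\ symbols of law $P_A$, where $R>I(A;B)$, and pass a uniformly chosen one through $P_{B|A}$. Then the joint law of the list and the output is within $o(1)$, in total variation, of the law in which the output is i.i.d.\ $P_B$ and independent of the list.

Let $X'\sim P$. With probability $1-\alpha$, put $X=X'$ and $V=\mathsf{clean}$. Otherwise draw $X\sim P$ independently, and put $V=\mathsf{hold}$ if $X=X'$ and $V=\mathsf{flip}$ if not. Let $Y\sim W(\cdot|X,V)$. Then $X\sim P$, $Y=(X',Z)$ and $P_{Y|X'}=W_\emptyset$. By Jensen's inequality,
\begin{align*}
I(X;X',Y)&\le\log\sum_{x,x'}\frac{P_{XX'}(x,x')^2}{P(x)P(x')}+H(Z)\\
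&\le\log\big(1+(1-\alpha)^2\big)+h(\alpha\theta)<R.
\end{align*}

Eve chooses $M'\ne M$ with probability proportional to $P^n_{X|X'}(\bx(M)|\bx(M'))$. She then draws her symbols from $P_{V|X,X'}$. Compare this with a planted experiment, in which $(M,M')$ is a uniform pair of distinct messages, their two codewords are jointly i.i.d.\ $P_{XX'}$, and everything else is drawn as before. In the planted experiment, the conditional law of $M'$ given $M$ and the codebook is Eve's rule. Soft covering with $(A,B)=(X',X)$, applied for fixed $M$, shows that the two experiments are within $o(1)$ of each other.

Now fix $M'$ in the planted experiment, and apply soft covering with $A=X$ and $B=(X',Y)$. The law of the codebook and $\bY$ is within $o(1)$ of their law when $M'$ is sent and Eve is silent. Under the attack, Bob therefore outputs $M'$ with probability at least $1-\E\epsilon_1-o(1)$. Since $M'\ne M$, this is a lower bound on $\E\epsilon_2$.

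\section{Forgery-Free Codebooks}\label{sec:eval}

It remains to prove the lower bounds on $G$. Throughout, $P_k$ is a type with $P_k\to P$. By~\eqref{eq:tensor}, every forgery of $\bc$ satisfies
\begin{equation}\label{eq:product}
\E\prod_{i\in\mcf{I}}\ell_i(q_i)=\prod_{i\in\mcf{I}}\ell_i(w_{c_i})
\end{equation}
for all sets $\mcf{I}$ of positions and all linear functionals $\ell_i$.

We also use the coding theorem for constant composition codes, with ties counted as errors. For any channel $\Gamma$ and any $R<I(P,\Gamma)$, there are codebooks $\mcf{C}_k\subseteq T^k_{P_k}$ of size at least $2^{kR}$ such that
\begin{equation}\label{eq:ml}
\max_{\bc}\Pr\set{\exists\,\bx\ne\bc:\Gamma^k(\bT|\bx)\ge\Gamma^k(\bT|\bc)}\to0 .
\end{equation}
Here $\bc$ and $\bx$ range over $\mcf{C}_k$, and $\bT\sim\Gamma^k(\cdot|\bc)$. These codebooks come from random selection and expurgation~\cite{CK}. Since $R<H(P)$, the same expurgation makes the minimum distance grow linearly in $k$.

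\subsection{The lower bound of Theorem~\ref{thm:bounds}}

Fix codewords $\bx\ne\bc$, and let $\ell_i$ attain $\lambda(x_i,c_i)$. In any forgery of $\bc$, the product $\prod_i\ell_i(q_i)$ is nonnegative, and it is at least $1$ when $\bX=\bx$. Applying~\eqref{eq:product} and summing over $\bx$ gives
\begin{equation}\label{eq:union}
\omega(\bc,\mcf{C})\le\sum_{\bx\in\mcf{C}\setminus\set{\bc}}\ \prod_{i=1}^k\lambda(x_i,c_i).
\end{equation}

Draw $2\lceil2^{kR}\rceil$ words independently and uniformly from $T^k_{P_k}$. For each of them, take the sum in~\eqref{eq:union} over the other draws. Grouping the terms by joint type shows that its expectation is at most $2^{k(R-J(P_k))+o(k)}$. By compactness and the lower semicontinuity of its objective, $\liminf J(P_k)\ge J(P)$. For $R<J(P)$ the expectation thus tends to zero. After we discard the worse half of the draws, the sums tend to zero uniformly. No repeated word survives, because $\lambda(x,x)=1$. Hence $G(P)\ge J(P)$.

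\subsection{Proof of Theorem~\ref{thm:single}(b)}

Let $S_x$ be the support of $\beta_x$. Since $w_x$ is a mixture of extreme points of $K_x$, uniqueness gives $S_x\subseteq K_x$. So $\Gamma_*$ is a cover, with $q_{x,t}$ the mean of $r\sim\beta_x$ given the output $t$. Therefore $G(P)\le I(P,\Gamma_*)$.

The set $S_x$ is linearly independent. Indeed, the coefficients of a linear relation among probability vectors sum to zero, so a small multiple of such a relation could be added to $\beta_x$.

Take a forgery of $\bc$ with every $q_i\in\mcf{R}$. Since $\E q_i=w_{c_i}$, we have $q_i\in S_{c_i}$. The tensors $r_1\otimes\dots\otimes r_k$ with $r_i\in S_{c_i}$ are linearly independent. Equation~\eqref{eq:tensor} therefore determines the joint law of the $q_i$: they are independent, with laws $\beta_{c_i}$. The sets $T_i=\set{x:q_i\in K_x}$ thus have joint law $\Gamma_*^k(\cdot|\bc)$, and $X_i\in T_i$. It follows that
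\begin{equation}\label{eq:ambig}
\omega(\bc,\mcf{C})\le\Pr\set{\exists\,\bx\in\mcf{C}\setminus\set{\bc}:\ x_i\in T_i\text{ for all }i}.
\end{equation}

If $\bx$ and $\bc$ have the same type and $x_i,c_i\in t_i$ for all $i$, the factorization gives $\Gamma_*^k(\bt|\bx)=\Gamma_*^k(\bt|\bc)$. The event in~\eqref{eq:ambig} is then contained in the event in~\eqref{eq:ml}. Hence $G(P)\ge I(P,\Gamma_*)$.

\subsection{Proof of Theorem~\ref{thm:single}(a)}

Since $\Gamma_\alpha$ is a cover, we need only show $G(P)\ge I(P,\Gamma_\alpha)$. Write $\bar x=1-x$.

If $w_x$ is a convex combination of $\mcf{R}\setminus\set{w_x}$, let $\beta_x$ be its unique weights and let $S_x$ be their support. Otherwise $w_x\in\mcf{R}$, and we let $S_x=\set{w_x}$ with weight one. As before, $S_x$ is linearly independent. Every distribution on $\mcf{R}$ with mean $w_x$ is supported on $S_x\cup\set{w_x}$, as one sees by conditioning on $r\ne w_x$. In a forgery of $\bc$ we may therefore assume that
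\begin{equation}\label{eq:support}
q_i\in S_{c_i}\cup\set{w_{c_i}}\quad\text{for all }i.
\end{equation}

\emph{Case 1: for each $x$, either $w_x\in K_{\bar x}$ or $S_x\subseteq K_x$.}
Call $x$ exposed if $w_x\in K_{\bar x}$. In that event $\alpha_x=1$. Consider a position $i$ at which $c_i=x$ is not exposed. If $q_i=w_x$, then $X_i=x$, and we may replace $q_i$ by an independent draw from $\beta_x$, because $S_x\subseteq K_x$. After this change, $q_i\in S_{c_i}$ at all such positions. By linear independence, these $q_i$ are independent with laws $\beta_{c_i}$.

At such a position, $X_i\ne x$ requires $q_i\in K_{\bar x}$. This has probability $\beta_x(S_x\cap K_{\bar x})$, which is at most $\alpha_x$ by the definition of $\alpha_x$. So $\bX$ can differ from $\bc$ only on a random set that contains each position $i$ independently, with probability at most $\alpha_{c_i}$. (The exposed positions are always included.) Enlarging this set can only increase the chance that another codeword agrees with $\bc$ outside it. Thus~\eqref{eq:ambig} holds with $\bT\sim\Gamma_\alpha^k(\cdot|\bc)$.

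If $\alpha_0,\alpha_1>0$, then $\Gamma_\alpha$ factorizes with $a(x)=\alpha_x$, $b(\set{0,1})=1$ and $b(\set{x})=(1-\alpha_x)/\alpha_x$. We conclude as in part (b). If some $\alpha_x=0$, then $\bX$ agrees with $\bc$ wherever $c_i=x$. Within a type class this forces $\bX=\bc$. So $\omega(T^k_{P_k})=0$, and $G(P)\ge H(P)\ge I(P,\Gamma_\alpha)$.

\emph{Case 2: for some $x$, $w_x\notin K_{\bar x}$ and $S_x\not\subseteq K_x$.}
Here $w_x\notin S_x$. Choose $r_0\in S_x\setminus K_x$. Choose also $r_1\in S_x\setminus K_{\bar x}$, which exists because $w_x\notin K_{\bar x}$. For $j=0,1$, let $\ell_j$ be a linear functional that equals $1/\beta_x(r_j)$ at $r_j$ and vanishes on the rest of $S_x$. Then $\ell_0(w_x)=\ell_1(w_x)=1$.

Choose greedily a codebook $\mcf{C}\subseteq T^k_{P_k}$ with minimum distance at least $4$. It has at least $\abs{T^k_{P_k}}/(1+k^2)$ words. Take a forgery of $\bc$ that satisfies~\eqref{eq:support}, and let $\mcf{I}=\set{i:c_i=x}$. For $i\in\mcf{I}$ we have $\ell_1(q_i)\ge0$, and also:
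\begin{itemize}
\item if $X_i=\bar x$, then $q_i\notin\set{w_x,r_1}$, so $\ell_1(q_i)=0$;
\item if $X_i=x$, then $q_i\ne r_0$, so $1-\ell_0(q_i)=\mathbf{1}\{q_i\ne w_x\}$.
\end{itemize}
On probability vectors $1-\ell_0$ agrees with a linear functional, and it vanishes at $w_x$. By~\eqref{eq:product}, for each $i\in\mcf{I}$,
\begin{equation}\label{eq:rigid}
\E\Big[\big(1-\ell_0(q_i)\big)\prod_{j\in\mcf{I}\setminus\set{i}}\ell_1(q_j)\Big]=0 .
\end{equation}
If $\bX\ne\bc$, the two words differ in at least two positions of $\mcf{I}$, since they have the same type and are at distance at least $4$. The product in~\eqref{eq:rigid} is then zero. If $\bX=\bc$, the expression in brackets is nonnegative. It must therefore vanish almost surely.

Now consider $\Lambda=\prod_{j\in\mcf{I}}\ell_1(q_j)$. By what we have just shown, $\Lambda\ne0$ implies almost surely that $\bX=\bc$ and that $q_i=w_x$ for all $i\in\mcf{I}$, in which case $\Lambda=1$. So $\Lambda\le\mathbf{1}\{\bX=\bc\}$, while $\E\Lambda=1$ by~\eqref{eq:product}. Hence $\omega(\mcf{C})=0$, and again $G(P)\ge H(P)\ge I(P,\Gamma_\alpha)$.

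\subsection{Proof of Theorem~\ref{thm:binary}}

Identify each distribution on $\mcf{Y}$ with its probability of $1$. Write $K_x=[a_x,b_x]$, and assume without loss of generality that $w_0\le w_1$.

Suppose first that the intervals are disjoint, so that $\gamma=a_1-b_0>0$. Take codebooks that satisfy~\eqref{eq:ml} for $W_\emptyset$ and have minimum distance $d_k\to\infty$. Let $A$ be the set of $\by$ with $\sum_i(c_i-x_i)y_i>0$ for every other codeword $\bx$. Within a type class, the idle likelihood of $\by$ is a nondecreasing function of $\sum_ix_iy_i$. So~\eqref{eq:ml} gives $w_{\bc}(A)\to1$ uniformly in $\bc$.

If a codeword $\bx$ at distance $d\ge d_k$ from $\bc$ is sent, then for every $\bv$ the sum $\sum_i(c_i-x_i)Y_i$ has mean at most $-\gamma d/2$. Hoeffding's inequality gives $W^k(A|\bx,\bv)\le e^{-\gamma^2d_k/2}$. By~\eqref{eq:test}, $G(P)\ge I(P,W_\emptyset)$, and Theorem~\ref{thm:sep} gives the claim.

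Suppose now that the intervals meet. If $w_0\ge a_1$, then $w_0\in K_1$ and $\lambda(1,0)\le1=\alpha_0$. Otherwise $a_0\le w_0<a_1\le b_0$. The functional $\ell(q)=(q-a_0)/(a_1-a_0)$ is then nonnegative on every row and at least $1$ on $K_1$. Moreover, $w_0$ is the mixture of $a_1\in K_0\cap K_1$ and $a_0\in K_0$ with weight $\ell(w_0)$ on $a_1$. So $\lambda(1,0)\le\ell(w_0)\le\alpha_0$. In the same way $\lambda(0,1)\le\alpha_1$.

A binary joint law with equal marginals gives the same probability to $(0,1)$ and $(1,0)$. The objective in $J(P)$ is therefore at least $I(X;X')+\Pr\set{X\ne X'}\log(1/z)$. By the log-sum inequality, this is at least
\[
-\log\big(P(0)^2+P(1)^2+2P(0)P(1)z\big).
\]
Theorem~\ref{thm:bounds} completes the proof.

\section{Discussion}

In the example, Bob cannot tell which positions Eve has touched. He can, however, form an unbiased estimate of whether the touched positions in a short segment would allow a change of codeword. He then averages this estimate over many segments. Noise increases the range $B$ in Lemma~\ref{lem:tests}, which costs error exponent and block length but no rate. The gain does not depend on exact coincidences among the rows of $W$. After a small perturbation of $W$, adding a small constant to $g_{\bc}$ restores~\eqref{eq:dual2} at a small cost in~\eqref{eq:dual1}. By~\eqref{eq:oneshot}, $C$ is therefore lower semicontinuous in $W$.

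The example also shows that the dichotomy stated in~\cite{BK,Myopic}, by which the capacity is either zero or that of the idle channel, does not hold when Eve's view of the codeword is noiseless. The tags used there are required to reject a false message that is fixed in advance, whereas our Eve chooses the false message after seeing the tag.

We have not evaluated $G$ for every channel. Let the idle channel be noiseless, and let Eve replace any symbol by one of its neighbors in a graph. Then $\omega(\mcf{C})$ is $0$ if $\mcf{C}$ is independent in the strong power of the graph, and $1$ otherwise. So $C$ is the Shannon capacity of the graph~\cite{Shannon}, and a general formula would have to determine that quantity. This obstacle does not arise for binary inputs. Whether $G(P)=I(P,\Gamma_\alpha)$ holds for them without identifiability remains open, even for binary outputs.

\end{document}
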